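# When do the iterates of the derivative-free spectral residual method converge? Theory and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem for DF-SANE gives an orthogonality condition at the limit points of one particular subsequence. We study the whole sequence, for the unmodified method and a mapping $F$ with locally Lipschitz Jacobian. If a limit point is not a solution, the whole sequence converges to it unless the point lies on an arc of a trajectory of $\dot y=F(y)$ along which $\|F\|$ is constant. Conversely, every such arc is the limit set of a sequence generated with suitable admissible parameters. Convergence to nonisolated solutions is proved under a local error bound and a linearized form of the same condition. For almost every affine perturbation of $F$, every generated sequence either converges or tends to infinity in norm. When the memory of the line search is at least two, the first result fails for Hölder continuous Jacobians of any exponent below one.

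## 1 Introduction

We consider the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$. The DF-SANE method of La Cruz, Martínez and Raydan [11] moves along $\pm F(x_k)$. It uses a spectral steplength [2] and a line search that merges those of Grippo, Lampariello and Lucidi [8] and Li and Fukushima [12]. The main result of [11], Theorem 1 there, is that the limit points of a certain subsequence satisfy

$$\langle J(x_*)F(x_*),F(x_*)\rangle=0. \tag{2}$$

Convergence of the whole sequence is obtained in [11] only when the limit is an isolated solution.

Later work has mostly modified the method. Other line searches were analyzed by Cheng and Li [6], Grippo and Sciandrone [9], and Papini, Porcelli and Sgattoni [15]. Grapiglia and Chorobura [7] bounded the evaluation complexity of a class that contains the method of [6]. Morini, Porcelli and Toint [14] obtained convergent iterates with a forcing term that is linear in the steplength, at the price of further conditions for identifying the limit (see [13, Section 5]). Birgin and Martínez [5] proved convergence to a solution assuming, among other things, uniformly invertible Jacobians and an angle condition that residual directions need not satisfy.

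The usual routes to convergence of the iterates are not available for DF-SANE. Equation (2) typically defines a hypersurface, so its solutions are not isolated. The Kurdyka–Łojasiewicz theory of nonmonotone methods [16] needs steps that dominate the gradient of the merit function, and that gradient need not vanish under (2).

In this paper we identify what can prevent convergence. A *level arc* is a solution $y:[0,\ell]\to\mathbb R^n$ of $\dot y=F(y)$, with $\ell>0$, along which $\|F(y)\|$ is a positive constant. Assume that $J$ is locally Lipschitz. We prove that a point with $F(x_*)\ne0$ is a limit point of some nonconvergent DF-SANE sequence, for some admissible parameters, if and only if it lies on a level arc (Theorems 2 and 4). Theorem 2 also treats nonisolated solutions, under an error bound and a condition on $J(x_*)$. Theorem 3 shows that almost every affine perturbation removes all level arcs. Theorem 5 shows that, with memory at least two, Lipschitz continuity of $J$ cannot be weakened to Hölder continuity. To our knowledge these results are new.

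Several ideas are borrowed. Reasoning backwards from the largest value in the memory is due to [8], and quantitative forms of it appear in [16]. Comparing iterates with a flow is the ODE method of stochastic approximation [4], here with time steps of both signs. The constant rank property used at nonisolated solutions is in [3], and the auxiliary mapping $\Psi$ below imitates the asymptotic phase near a manifold of equilibria [1]. Theorem 3 is a parametric transversality argument [10].

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,\rho)$ is an open ball.
- $f=\|F\|^p$, where $p\in\{1,2\}$ is fixed, and $f_k=f(x_k)$.
- If $F(x)\ne0$, then $q(x)=p\langle J(x)F(x),F(x)\rangle/\|F(x)\|^2$, so that $\langle\nabla f,F\rangle=qf$. We write $q_k=q(x_k)$.
- $C$ and $c$ are positive constants, independent of the iteration indices, whose values may change between occurrences.

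## 2 Model algorithm and line-search estimates

The parameters are $\gamma\in(0,1)$, $0<\sigma_{min}<\sigma_{max}$, $0<\tau_{min}<\tau_{max}<1$, an integer $M\ge1$, and a summable sequence $\eta_k>0$. The iteration of [11] can be stated as follows.

**Algorithm DF-SANE.**

**Step 1.** Pick $\sigma_k$ with $|\sigma_k|\in[\sigma_{min},\sigma_{max}]$. Let $\bar f_k=\max\{f_j:\max\{0,k-M+1\}\le j\le k\}$ and $\alpha_+=\alpha_-=1$.

**Step 2.** Try $t=-\alpha_+\sigma_k$, and then $t=\alpha_-\sigma_k$, in the test

$$f(x_k+tF(x_k))\le\bar f_k+\eta_k-\gamma(t/\sigma_k)^2f_k. \tag{3}$$

At the first success put $t_k=t$, $\alpha_k=|t_k/\sigma_k|$ and $x_{k+1}=x_k+t_kF(x_k)$. If both trials fail, multiply $\alpha_+$ and $\alpha_-$ by possibly different factors in $[\tau_{min},\tau_{max}]$ and repeat Step 2.

Step 2 terminates because $\eta_k>0$. A *run* is a sequence generated from any $x_0$, with any admissible parameters and choices. A run that reaches a solution stays there, so in Sections 2 and 3 we assume that $F(x_k)\ne0$ for all $k$.

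Let $\gamma_0=\gamma/\sigma_{max}^2$ and $\gamma_1=\gamma/\sigma_{min}^2$. The accepted step satisfies

$$f_{k+1}+\gamma_0t_k^2f_k\le\bar f_k+\eta_k, \tag{4}$$

and every rejected trial $t$ satisfies

$$f(x_k+tF(x_k))-f_k>-\gamma_1t^2f_k. \tag{5}$$

By (4), $\bar f_{k+1}\le\bar f_k+\eta_k$. Hence $W_k=\bar f_k+\sum_{j\ge k}\eta_j$ is nonincreasing, and $W_k$ and $\bar f_k$ have a common limit $f_*\ge0$. Since $f_k\le W_0$, all trial steps are uniformly bounded. Therefore, if $x_k$ belongs to a given bounded set, the iterates $x_j$ with $|j-k|\le2M$ and their trial points belong to a fixed ball.

Define $\Delta_k=W_k-W_{k+M}\ge0$, so that $\sum_k\Delta_k\le MW_0$. Let $\nu=\nu(k)\in\{k+1,\dots,k+M\}$ be such that $f_\nu=\bar f_{k+M}$. For $k\le j<\nu$ we have $\bar f_j+\eta_j\le W_k-\sum_{l\ge k+M}\eta_l=f_\nu+\Delta_k$. Thus

$$f_j\le f_\nu+\Delta_k,\qquad f_{j+1}+\gamma_0t_j^2f_j\le f_\nu+\Delta_k\qquad(k\le j<\nu). \tag{6}$$

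We first remove the subsequence from [11, Theorem 1] by localizing the argument of [8].

**Theorem 1.** *Assume that $F$ is continuously differentiable. Then every limit point $x_*$ of a run satisfies (2) and $f(x_*)=f_*$.*

*Proof.* Take a subsequence along which $x_k\to x_*$ and $\nu(k)-k$ is a constant $m$. Refine it so that $x_{k+j}\to\hat x_j$ and $t_{k+j}\to\hat t_j$ for $0\le j\le m$. Then $f(\hat x_m)=f_*$. For $j<m$ we have $\hat x_{j+1}=\hat x_j+\hat t_jF(\hat x_j)$ and, by (6),

$$f(\hat x_{j+1})+\gamma_0\hat t_j^2f(\hat x_j)\le f_*.$$

So $f(\hat x_{j+1})=f_*$ implies $\hat t_jF(\hat x_j)=0$ and $\hat x_j=\hat x_{j+1}$. By backward induction, $f(x_*)=f_*$ and $\hat t_0F(x_*)=0$.

If $F(x_*)=0$ we are done. Otherwise $\alpha_k\to0$ along the subsequence. The number $m_k$ of reductions then tends to infinity, because $\alpha_k\ge\tau_{min}^{m_k}$. The two trials that precede the last reduction have opposite signs and modulus at most $\sigma_{max}\tau_{max}^{m_k-1}$. Dividing (5) by $|t|$ for each of them and taking limits gives $\pm\langle\nabla f(x_*),F(x_*)\rangle\ge0$. This is (2). □

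The next two results need a Lipschitz Jacobian.

**Lemma 1.** *Assume that $J$ is locally Lipschitz and $B$ is bounded. There is $C$, depending only on $F$, $B$ and $\sigma_{max}$, with the following property. If $x\in B$, $F(x)\ne0$, $|t|\le\sigma_{max}$ and $x'=x+tF(x)$, then*

$$|f(x')-f(x)-tq(x)f(x)|\le Ct^2f(x), \tag{7}$$

*and, if $F(x')\neq0$,*

$$|q(x')-q(x)|\le C|t|. \tag{8}$$

*Proof.* Let $u=F(x)/\|F(x)\|$. Then $F(x')=\|F(x)\|(u+h)$ with $h=tJ(x)u+O(t^2)$. For $p\in\{1,2\}$,

$$0\le\|u+h\|^p-1-p\langle u,h\rangle\le\|h\|^2.$$

This gives (7). The unit vector in the direction of $u+h$ is within $2\|h\|$ of $u$, and $\|J(x')-J(x)\|\le C|t|$. This gives (8). □

When $M>1$, inequality (4) does not telescope, and the argument of [11] bounds only one step in every $M$. Proposition 1 bounds all of them by also using the rejected trials. Define

$$w_k=t_k^2f_k+|f_{k+1}-f_k|.$$

**Proposition 1.** *Assume that $J$ is locally Lipschitz. For every run and every bounded set $B$, we have $\sum_{k:\,x_k\in B}w_k<\infty$.*

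*Proof.* Consider an index $k$ with $x_k\in B$ and $f_{k+1}<f_k$. We first show that

$$|q_k|\le C|t_k|. \tag{9}$$

If $t_kq_k\ge0$, this follows from (7) and $f_{k+1}<f_k$. If $\alpha_k=1$, it holds because $q$ is bounded on $B$ and $|t_k|\ge\sigma_{min}$. In the remaining case there is a rejected trial $t$ with $tq_k<0$ and $|t|\le|t_k|/\tau_{min}$. Then (5) and (7) give $|q_k|\le(C+\gamma_1)|t|$, which proves (9).

Next we show that $t_k^2f_k\le C\Delta_k$. This is clear if $\Delta_k\ge f_k/2$, so assume the contrary. By (6), $\Delta_k<f_\nu$ and $f_j\le2f_\nu$ for $k\le j\le\nu$. By (7), $f_{j+1}\le Cf_j$, so $f_j\ge cf_\nu$ for the same indices.

Let $a=\max_{k\le j<\nu}|t_j|$. For $k\le j<\nu$, (8) and (9) give $|q_j|\le Ca$, and then (7) gives $|f_{j+1}-f_j|\le Ca|t_j|f_\nu$. Inserting this in (6),

$$c\,t_j^2f_\nu\le\Delta_k+f_\nu-f_{j+1}\le\Delta_k+Caf_\nu\sum_{j<l<\nu}|t_l|.$$

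With $b_j=|t_j|/a$ and $\beta_k=\Delta_k/(a^2f_\nu)$, this reads

$$b_j^2\le C\Big(\beta_k+\sum_{j<l<\nu}b_l\Big).$$

If $\beta_k\le1$, backward induction from $j=\nu-1$ gives $b_j\le C\beta_k^{2^{j-\nu}}\le C\beta_k^{2^{-M}}$. Since some $b_j$ equals one, $\beta_k\ge c$ in all cases. Thus $t_k^2f_k\le2a^2f_\nu\le C\Delta_k$.

Let $D_k=\max\{f_k-f_{k+1},0\}$. By (7), (9) and the bound just proved,

$$D_k\le C\Delta_k\quad\text{whenever }x_k\in B. \tag{10}$$

Finally, $\bar f_k-f_k\le\sum_{k-M<j<k}D_j$, where only indices $j\ge0$ are counted. So (4) implies

$$\gamma_0t_k^2f_k+|f_{k+1}-f_k|\le\eta_k+\bar f_k-f_k+2D_k\le\eta_k+2\sum_{k-M<j\le k}D_j.$$

Apply (10) to a ball that contains these $x_j$ whenever $x_k\in B$. The result follows from the summability of $\eta_k$ and $\Delta_k$. □

## 3 Convergence of the whole sequence

An iteration is an Euler step for $\dot y=F(y)$, forwards or backwards in time. We begin with some estimates for such steps.

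Let $G$ be a continuously differentiable vector field with global Lipschitz constant $L$ and flow $\Phi_t$. By Gronwall's inequality, $\Phi_t$ is $e^{L|t|}$-Lipschitz and $\|G(\Phi_t(x))\|$ lies between $e^{-L|t|}\|G(x)\|$ and $e^{L|t|}\|G(x)\|$. Therefore, for bounded $t$,

$$\|\Phi_t(x)-x\|\le C|t|\,\|G(x)\|,\qquad\|x+tG(x)-\Phi_t(x)\|\le Ct^2\|G(x)\|. \tag{11}$$

Suppose that $x_{k+1}=x_k+t_kG(x_k)$ and $T_{k+1}=T_k+t_k$, and let $y_k=\Phi_{-T_k}(x_k)$. The points $y_{k+1}$ and $y_k$ are the images of $x_{k+1}$ and $\Phi_{t_k}(x_k)$ under $\Phi_{-T_{k+1}}$. So, while the times $T_k$ stay in a fixed bounded interval,

$$\|y_{k+1}-y_k\|\le Ct_k^2\|G(y_k)\|. \tag{12}$$

Now fix a limit point $x_*$ of a run and let $U=\mathcal B(x_*,1)$. Take $G=\chi F$, where $\chi$ is smooth, compactly supported and equal to one on $U$. Given $T,\varepsilon\in(0,1]$ and an index $i$, define

$$T_k=\sum_{j=i}^{k-1}t_j,\qquad Q_k=\sum_{j=i}^{k-1}t_j^2,\qquad i'=\inf\{k>i:\ |T_k|\ge T\text{ or }Q_k\ge\varepsilon\},$$

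with $i'=\infty$ if the set is empty. The *block* that starts at $i$ consists of the integers $k$ with $i\le k\le i'$.

**Lemma 2.** *There is $C_0$, independent of $i$, $T$ and $\varepsilon$, with the following property. Let $r=\|F(x_i)\|$ and assume that $\|x_i-x_*\|+C_0(T+\varepsilon)r<1$. Then $x_k\in U$ for $i\le k<i'$ and, throughout the block,*

$$\|x_k-\Phi_{T_k}(x_i)\|\le C_0Q_kr,\qquad\|x_k-x_i\|\le C_0(|T_k|+Q_k)r. \tag{13}$$

*Proof.* In the block, $|T_k|\le1+\sigma_{max}$ and $Q_k\le1+\sigma_{max}^2$. Assume inductively that $x_i,\dots,x_{k-1}\in U$. By (12), $\|G(y_{j+1})\|\le(1+Ct_j^2)\|G(y_j)\|$ for $i\le j<k$. Hence $\|G(y_j)\|\le Cr$ and $\|y_k-x_i\|\le CQ_kr$. Applying $\Phi_{T_k}$ and using (11), we obtain (13). If $k<i'$, then (13) places $x_k$ in $U$. □

Theorem 2 is our main result. Its case (b) is [11, Theorem 3] and is listed for later use.

**Theorem 2.** *Assume that $J$ is locally Lipschitz and that $x_*$ is a limit point of a run. Then $\lim_{k\to\infty}x_k=x_*$ in each of the following cases.*

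*(a) $F(x_*)\ne0$ and $x_*$ does not lie on a level arc (endpoints included).*

*(b) $x_*$ is an isolated solution of (1).*

*(c) $F(x_*)=0$, there is $\kappa>0$ such that*

$$\operatorname{dist}(x,F^{-1}(0))\le\kappa\|F(x)\|\quad\text{for all $x$ near }x_*, \tag{14}$$

*and the matrix $A=J(x_*)$ satisfies*

$$t\mapsto\|e^{tA}v\|\ \text{ is nonconstant for every nonzero }v\in\operatorname{range}A. \tag{15}$$

*Proof.* Let $K$ be an infinite set of indices along which $x_i\to x_*$. By Proposition 1,

$$\omega_i=\sum_{k\ge i,\ x_k\in U}w_k\longrightarrow0.$$

**Case (a).** By Theorem 1, $f(x_*)=f_*>0$. Let $\rho\in(0,1)$ be any radius such that $f\ge f_*/2$ on $\mathcal B(x_*,\rho)$. Take $T=\varepsilon$ so small that $2C_0T\|F(x_*)\|<\rho$ and $\Phi_t(x_*)\in U$ for $|t|\le T$. Since $x_*$ lies on no level arc, there are $s_-\in(-T,0)$ and $s_+\in(0,T)$ with $f(\Phi_{s_\pm}(x_*))\ne f_*$.

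For large $i\in K$, Lemma 2 gives $x_k\in\mathcal B(x_*,\rho)$ for $i\le k<i'$. Consequently $Q_k\le2\omega_i/f_*$ throughout the block.

Suppose that $i'$ is finite for all large $i\in K$. Then $Q_{i'}\to0$, so eventually $|T_{i'}|\ge T$. Along a subsequence, $T_{i'}$ has the sign of one fixed $s\in\{s_-,s_+\}$. The increments of $T_k$ in the block have modulus at most $\sqrt{Q_{i'}}$, so there are indices $k(i)$ in the blocks with $T_{k(i)}\to s$. By (13), $x_{k(i)}\to\Phi_s(x_*)$. This is a limit point at which $f\ne f_*$, contradicting Theorem 1.

So $i'=\infty$ for some large $i\in K$, and all later iterates lie in $\mathcal B(x_*,\rho)$. Since $\rho$ is arbitrarily small, $x_k\to x_*$.

**Case (c).** By Theorem 1, $f_*=0$, so $F(x_k)\to0$. We show that each completed block uses up a part of $\sum w_k$ that dominates its displacement along the solution set.

*Step 1: a coordinate along the solution set.* Let $R$ and $N$ be the range and kernel of $A$. By (15), $R\cap N=\{0\}$. Thus $\mathbb R^n=R\oplus N$ and $A$ is invertible on $R$. Let $P_R$ and $P_N$ be the projections of this decomposition.

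For $x$ near $x_*$, let $z$ be a nearest solution. From $F(x)=F(x)-F(z)$, $P_NA=0$ and (14), we get

$$\|P_NF(x)\|\le C\|x-x_*\|\,\|F(x)\|. \tag{16}$$

In particular $R\ne\{0\}$, since otherwise $F$ would vanish near $x_*$.

Let $z$ be any solution near $x_*$. Putting $x=z+tv$ in (16) and letting $t\to0$ gives $\|P_NJ(z)v\|\le C\|z-x_*\|\,\|J(z)v\|$. So $P_R$ is injective on $\operatorname{range}J(z)$, and $\operatorname{rank}J(z)\le\dim R$. By continuity $J(z)$ is injective on $R$. Therefore $\operatorname{range}J(z)=J(z)R$.

Near $x_*$, define the Lipschitz mappings

$$\Lambda(x)=\big(P_NJ(x)|_R\big)\big(P_RJ(x)^2|_R\big)^{-1},\qquad\Psi(x)=P_Nx-\Lambda(x)P_RF(x).$$

For a solution $z$, let $\Pi_z=P_N-\Lambda(z)P_RJ(z)$. By construction $\Pi_z$ vanishes on $J(z)R$, so $\Pi_zJ(z)=0$. Moreover, uniformly in $z$,

$$\Psi(x)=\Psi(z)+\Pi_z(x-z)+O(\|x-z\|^2). \tag{17}$$

We also have

$$\|P_N(x-x_*)\|\le\|\Psi(x)-\Psi(x_*)\|+C\|F(x)\|$$

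and

$$\|P_R(x-x_*)\|\le C\|A(x-x_*)\|\le C\|F(x)\|+C\|x-x_*\|^2.$$

Hence, near $x_*$,

$$\|x-x_*\|\le C\big(\|\Psi(x)-\Psi(x_*)\|+\|F(x)\|\big). \tag{18}$$

*Step 2: displacement in a block.* Take $T=1$. Let $x_i\in\mathcal B(x_*,\rho)$ with $\rho$ small, let $r=\|F(x_i)\|\le1$, and let $z$ be a solution nearest to $x_i$. The constants $C$ below do not depend on $\rho$ or $\varepsilon$.

By (13) and (14), the iterates of the block are within $Cr$ of $z$. Since $\Phi_t(z)=z$, so are all the flow arcs of bounded duration used below. On such a ball, the mapping $\Pi_zF$ vanishes at $z$ and has Jacobian $\Pi_z(J(x)-J(z))=O(r)$. So it is $Cr$-Lipschitz and of size $O(r^2)$. For bounded $t$, the same two properties then hold for

$$x\mapsto\Pi_z(\Phi_t(x)-x)=\int_0^t\Pi_zF(\Phi_s(x))\,ds.$$

The local error

$$\delta_k=x_{k+1}-\Phi_{t_k}(x_k)=\int_0^{t_k}\big(F(x_k)-F(\Phi_s(x_k))\big)\,ds$$

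satisfies $\|\delta_k\|\le Ct_k^2r$ and $\|\Pi_z\delta_k\|\le Ct_k^2r^2$. Since $y_{k+1}-y_k=\Phi_{-T_{k+1}}(x_{k+1})-\Phi_{-T_{k+1}}(x_{k+1}-\delta_k)$, we obtain

$$\|\Pi_z(y_{k+1}-y_k)\|\le\|\Pi_z\delta_k\|+Cr\|\delta_k\|\le Ct_k^2r^2.$$

Summing, and using $y_i=x_i$ and $\|\Pi_z(x_k-y_k)\|\le Cr^2$, gives $\|\Pi_z(x_k-x_i)\|\le Cr^2$. By (17),

$$\|\Psi(x_k)-\Psi(x_i)\|\le Cr^2\le Cf_i\quad\text{throughout the block}. \tag{19}$$

*Step 3: cost of a completed block.* We claim that $\varepsilon$ and $\rho$ can be fixed so that

$$x_i\in\mathcal B(x_*,\rho),\ \ i'<\infty\quad\Longrightarrow\quad\sum_{k=i}^{i'-1}w_k\ge cf_i. \tag{20}$$

For a unit vector $v\in R$, the analytic function $\|e^{tA}v\|^2$ is nonconstant on each of the intervals $[-1,0]$ and $[0,1]$. By compactness there is $\mu>0$, independent of $v$, such that $\big|\|e^{tA}v\|^p-1\big|\ge3\mu$ somewhere in each interval.

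The function $V(t)=F(\Phi_t(x_i))/r$ solves $\dot V=J(\Phi_t(x_i))V$. As $\rho\to0$, the coefficient matrix tends to $A$ uniformly on $[-1,1]$. By (16), the distance from $V(0)$ to the unit sphere of $R$ also tends to zero. So, for small $\rho$, each of the two intervals contains an $s$ with

$$|f(\Phi_s(x_i))-f_i|\ge2\mu f_i.$$

For $i\le k<i'$, (13) gives $\|F(x_k)\|\ge(e^{-L}-LC_0\varepsilon)r$, which is at least $e^{-L}r/2$ for small $\varepsilon$. If $Q_{i'}\ge\varepsilon$, it follows that $\sum_{k=i}^{i'-1}t_k^2f_k\ge c\varepsilon f_i$.

Otherwise $|T_{i'}|\ge1$, and all steps of the block satisfy $|t_k|<\sqrt\varepsilon$. Then some $T_k$ is within $\sqrt\varepsilon$ of one of the two numbers $s$. By (11) and (13), $\|x_k-\Phi_s(x_i)\|\le C\sqrt\varepsilon\,r$. Both points have residual $O(r)$, so

$$|f_k-f(\Phi_s(x_i))|\le C\sqrt\varepsilon f_i\le\mu f_i$$

for small $\varepsilon$. Thus $\sum_{j=i}^{i'-1}|f_{j+1}-f_j|\ge|f_k-f_i|\ge\mu f_i$. This proves (20).

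*Step 4: conclusion.* Take a large $i_0\in K$ and let $i_{m+1}=i_m'$ as long as this is finite. Suppose that $x_{i_0},\dots,x_{i_m}\in\mathcal B(x_*,\rho)$. By (19) and (20), in the block that starts at $i_m$,

$$\|\Psi(x_k)-\Psi(x_{i_0})\|\le C\sum_{l\le m}f_{i_l}\le C(\omega_{i_0}+f_{i_m}).$$

These iterates are within $C\rho$ of $x_*$, so (18) applies and yields

$$\|x_k-x_*\|\le C\Big(\|x_{i_0}-x_*\|+\omega_{i_0}+\sup_{j\ge i_0}\|F(x_j)\|\Big).$$

The right-hand side does not depend on $m$ and tends to zero as $i_0\to\infty$ in $K$. Once it is smaller than $\rho$, induction on $m$ gives the bound for all $k\ge i_0$. Hence $x_k\to x_*$. □

**Remark.** If $F$ is twice continuously differentiable and $F(x_*)\ne0$, then (a) holds whenever $\langle\nabla q(x_*),F(x_*)\rangle\ne0$. Condition (15) holds whenever $A$ restricted to its range has no eigenvalue on the imaginary axis. No definiteness is needed.

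**Corollary 1.** *Assume that $F=\nabla h$, where $h$ is real analytic and bounded below. Assume also that every solution of (1) is isolated or satisfies (14). Then every run that has a limit point converges.*

*Proof.* By analyticity, a level arc would extend to a maximal trajectory with constant speed $c>0$. This trajectory would be defined on all of $\mathbb R$, with $h(y(t))=h(y(0))+c^2t$, which is impossible. For symmetric $A$ and nonzero $v\in\operatorname{range}A$, the second derivative of $\|e^{tA}v\|^2$ is $4\|Ae^{tA}v\|^2>0$, so (15) holds. Apply Theorem 2. □

## 4 Generic convergence

Theorem 3 shows that the hypotheses of Theorem 2 hold for almost every member of a finite-dimensional family of perturbations. The exceptional set does not depend on $x_0$ or on the parameters of the algorithm.

**Theorem 3.** *Assume that $F$ is continuously differentiable. For Lebesgue almost every $(E,b)\in\mathbb R^{n\times n}\times\mathbb R^n$, the mapping $\tilde F(x)=F(x)+Ex+b$ has no level arcs and all its zeros are isolated.*

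*If, in addition, $J$ is locally Lipschitz, then for these $(E,b)$ every run for $\tilde F$ either satisfies $\|x_k\|\to\infty$ or converges to a point where (2) holds for $\tilde F$.*

*Proof.* For fixed $E$, Sard's theorem shows that, for almost every $b$, the Jacobian $\tilde J$ is nonsingular at all zeros of $\tilde F$. The set of pairs for which this fails is $\sigma$-compact, so it is null by Fubini's theorem.

We turn to level arcs. Fix a hyperplane $H$ on which one coordinate has a given rational value, a rational $\ell>0$, and $d\in\{1,\dots,n\}$. Let $\mathcal G$ be the manifold of orthogonal projectors of rank $d$, whose dimension is $d(n-d)$. For

$$\xi=(x,P,E,b)\in H\times\mathcal G\times\mathbb R^{n^2+n},$$

let $y$ solve $\dot y=P\tilde F(y)$ with $y(0)=x$. On the open set of $\xi$ for which $y$ exists on $[0,\ell]$, the functions

$$g_t(\xi)=(I-P)\tilde F(y(t)),\qquad h_t(\xi)=\|\dot y(t)\|^2-\|\dot y(0)\|^2\qquad(0\le t\le\ell)$$

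are continuously differentiable. Let $\mathcal Z$ be the set of $\xi$ such that

- all the $g_t$ and $h_t$ vanish;
- $\langle\dot y(t),\dot y(0)\rangle>0$ on $[0,\ell]$;
- the vectors $y(t)-x$ span $S=\operatorname{range}P$.

If $\tilde F$ has a level arc, a short subarc gives a point of $\mathcal Z$ for one of the countably many triples $(H,\ell,d)$. So it suffices to show that $\mathcal Z$ projects onto a null set of pairs $(E,b)$.

Fix $\xi\in\mathcal Z$ and let $v_0=\dot y(0)\in S$. Keep $x$ and $P$ fixed, and vary $\tilde F$ in the direction of the affine mappings

$$y\mapsto\lambda(P(y-x))+\langle u,y-x\rangle v_0,\qquad\lambda:S\to S^\perp\text{ affine},\quad u\in S.$$

These directions form a space of dimension $D=(d+1)(n-d)+d$. With $\psi(t)=\langle u,y(t)-x\rangle$, the variation $\zeta$ of $y$ satisfies

$$\dot\zeta=P\tilde J(y)\zeta+\psi v_0,\qquad\zeta(0)=0.$$

In particular $\dot\zeta(0)=0$, and the variation of $h_t$ is $2\langle\dot y(t),\dot\zeta(t)\rangle$.

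Suppose that the variations of all the $g_t$ and $h_t$ vanish. Then

$$\psi\langle\dot y,v_0\rangle=-\langle\dot y,P\tilde J(y)\zeta\rangle,$$

so $|\psi|\le C\|\zeta\|$ and $\|\dot\zeta\|\le C\|\zeta\|$. By Gronwall's inequality $\zeta=0$. Hence $\psi=0$, and $u=0$ by the spanning property. The variation of $g_t$ now equals $\lambda(y(t)-x)$, so $\lambda=0$ as well.

Consequently, $D$ of the scalar components of the $g_t$ and $h_t$ have independent differentials at $\xi$. Near $\xi$, the set $\mathcal Z$ is therefore contained in a $C^1$ manifold of dimension

$$(n-1)+d(n-d)+(n^2+n)-D=n^2+n-1.$$

Countably many such manifolds cover $\mathcal Z$, and their projections on $\mathbb R^{n^2+n}$ are null.

Finally, a run that does not tend to infinity in norm has a limit point. The last assertion follows from Theorems 1 and 2. □

## 5 Nonconvergent runs

Theorem 4 is the converse of Theorem 2(a).

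**Theorem 4.** *Assume that $J$ is locally Lipschitz and that $\Gamma$ is the image of a level arc. Fix $p$, $\gamma$, $M$, $\tau_{min}$ and $\tau_{max}$. For every sufficiently small $\sigma>0$, there is a run with $|\sigma_k|=\sigma$, and with $\eta_k$ of the form $c/(k+k_0)^2$, whose set of limit points is $\Gamma$.*

*Proof.* Let $y:[0,\ell]\to\mathbb R^n$ be the arc and $V>0$ the value of $f$ on it. Let $G$ be a compactly supported cutoff of $F$ that equals $F$ near $\Gamma$, with Lipschitz constant $L$. Assume that $\sigma<\min\{1,1/L,\ell/2\}$. The constants below do not depend on $\sigma$.

The intervals $[\tau_{min}^m,\tau_{max}^m]$ overlap for large $m$. So we can take $k_0>M$ such that each $\alpha_k=1/(k+k_0)$ equals $\tau^m$ for some $\tau\in[\tau_{min},\tau_{max}]$ and some integer $m\ge1$.

Let $T_0=0$ and $T_{k+1}=T_k+t_k$, with $t_k=\pm\sigma\alpha_k$. The sign starts positive and is reversed exactly when keeping it would take $T_{k+1}$ outside $[0,\ell]$. Since $\alpha_k\to0$ and $\sum\alpha_k=\infty$, the limit points of $T_k$ fill $[0,\ell]$.

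The mappings $x\mapsto x+t_kG(x)$ are bijections, because $|t_k|L<1$. So, for each $m$, there is an Euler sequence for $G$ with steps $t_k$ and $x_m=y(T_m)$. By (12) and the boundedness of $G$, for $k\le m$ it satisfies

$$\|x_k-y(T_k)\|\le C\sum_{j\ge k}t_j^2\le C\sigma^2\alpha_k. \tag{21}$$

Starting from a limit point of the initial points as $m\to\infty$, we get an Euler sequence that satisfies (21) for all $k$. Its limit set is $\Gamma$, and for small $\sigma$ it lies where $G=F$. It remains to check that it is a run.

On $\Gamma$ we have $q=0$ and $f=V$, and both functions are Lipschitz nearby. So $|q_k|+|f_k-V|\le C\sigma^2\alpha_k$. By (7), for $\alpha\in[\alpha_k,1]$,

$$|f(x_k\pm\alpha\sigma F(x_k))-f_k|\le C\sigma^2\alpha^2.$$

Since $\alpha_j\le2\alpha_k$ for $k-M<j\le k$, this also gives $\bar f_k-f_k\le C\sigma^2\alpha_k^2$. Thus, for either sign and every $\alpha\in[\alpha_k,1]$, the test (3) takes the form

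$$\big(\gamma V+O(\sigma^2)\big)\alpha^2\le\eta_k.$$

Choose $\eta_k=\gamma V\alpha_k^2/\tau_{max}$. For small $\sigma$, the test holds for $\alpha=\alpha_k$ and fails for $\alpha\ge\alpha_k/\tau_{max}$. Take $\sigma_k=-t_k/\alpha_k$, and reduce both $\alpha_+$ and $\alpha_-$ by the factor $\tau$ associated with $\alpha_k$. Then $t_k$ is the first accepted trial. □

**Corollary 2.** *Assume that $F(x)=Ax-b$ with $b\in\operatorname{range}A$. All runs converge, for all admissible parameters, if and only if (15) holds.*

*Proof.* The residual takes exactly the values in $R=\operatorname{range}A$, and along a trajectory it equals $e^{tA}v$ for some $v\in R$. So level arcs exist if and only if (15) fails. In that case Theorem 4 applies.

If (15) holds, then $A$ is injective on $R$. The iterates lie in $x_0+R$ and have bounded residuals, so they are bounded. Since (14) holds for every consistent linear system, Theorem 2 applies. □

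**Remark.** Nonconvergence also occurs with the implementation of [11, Section 4]. Let $F$ be the rotation of $\mathbb R^2$ by a right angle, and let $\|x_0\|>1$. The safeguard gives $\sigma_k=1$, the values $f_k$ increase, and (3) reads

$$(1+\gamma)\alpha^2f_k\le\|F(x_0)\|/(1+k)^2$$

for both signs. The implemented backtracking keeps $\alpha_+=\alpha_-$ here. So $t_k=-\alpha_k$, with $c/(k+1)\le\alpha_k\le C/(k+1)$, and the limit set is a circle.

Our last theorem shows that the smoothness assumption of Theorem 2(a) is sharp in the Hölder scale when $M\ge2$.

**Theorem 5.** *Let $\beta\in(0,1)$, $M\ge2$ and $p=2$, and fix $\gamma$, $\tau_{min}$ and $\tau_{max}$. There is $F:\mathbb R^3\to\mathbb R^3$ with locally $\beta$-Hölder Jacobian, no zeros and no level arcs, for which some run with $|\sigma_k|=1$ and suitable summable $\eta_k$ has a circle as its set of limit points.*

*Proof.* Let $\theta=\log\tau_{max}/\log\tau_{min}\in(0,1)$. Increasing $\beta$ only strengthens the statement, so we assume that $(2-\beta)\theta<1$. On $\mathbb C\times\mathbb R$, define

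$$F(z,s)=(\mathrm i\,sz,\ \varphi(s)),\qquad\varphi(s)=\sqrt{1+|s|^{1+\beta}}.$$

The Jacobian is locally $\beta$-Hölder, and $f=1+|s|^{1+\beta}+s^2|z|^2$. Along a trajectory, $|z|$ is constant and $s$ is strictly increasing. So there are no level arcs.

Let $a_j=(j+j_0)^{-1/2}$. We write $a=a_j$, and all asymptotic relations are uniform in $j$ as $j_0\to\infty$. Note that $a_j-a_{j+1}=O(a^3)$. Define $x_k=(z_k,s_k)$ by $z_0=1$ and

$$s_{2j}=(-1)^ja_j,\qquad s_{2j+1}=(-1)^{j+1}\big(a_{j+1}-4a_j^{2-\beta}\big),$$

$$t_k=\frac{s_{k+1}-s_k}{\varphi(s_k)},\qquad z_{k+1}=(1+\mathrm i\,t_ks_k)z_k.$$

Then $x_{k+1}=x_k+t_kF(x_k)$, and

$$|t_{2j}|\sim2a,\qquad|t_{2j+1}|\sim4a^{2-\beta},\qquad t_{2j}s_{2j}\sim-2a^2,\qquad t_{2j+1}s_{2j+1}=O(a^{3-\beta}).$$

Thus $|z_k|$ increases to a finite limit, bounded uniformly in $j_0$. The argument of $z_k$ tends to $-\infty$ by increments that tend to zero. So the limit set is a circle. We now check that this sequence is a run when $j_0$ is large.

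The formula for $f$ gives

$$f_{2j+2}=f_{2j}+O(a^{3+\beta}),\qquad f_{2j+1}=f_{2j}-(4+4\beta+o(1))a^2.$$

Since $M\ge2$, it follows that $f_{2j}\le\bar f_k\le f_{2j}+O(a^{3+\beta})$ for $k\in\{2j,2j+1\}$. Take $\eta_{2j}=\eta_{2j+1}=a^{3-\beta}$, which is summable. Both steps pass (3), because

$$f_{2j+1}+\gamma t_{2j}^2f_{2j}=f_{2j}+(4\gamma-4-4\beta+o(1))a^2<f_{2j}$$

and

$$f_{2j+2}+\gamma t_{2j+1}^2f_{2j+1}=f_{2j}+O(a^{3+\beta}+a^{4-2\beta})\le f_{2j}+a^{3-\beta}.$$

Every trial point $(z,s)$ of these two iterations has $|z|\ge|z_{2j}|$. Let $c=2(1/\tau_{max}-1)$. If

$$|s|\ge a+ca^{2-\beta}, \tag{22}$$

then $f(z,s)\ge f_{2j}+ca^2>\bar f_k+\eta_k$, and the trial is rejected.

Take $\sigma_k=-\operatorname{sign}t_k$ and $m=\lceil\log|t_k|/\log\tau_{min}\rceil$. Always reduce $\alpha_-$ by $\tau_{max}$, and reduce $\alpha_+$ by $|t_k|^{1/m}$. The latter factor is admissible, since it tends to $\tau_{min}$ from above. The trial $t_k$ appears after $m$ reductions, and all earlier trials satisfy (22):

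- Those with $\alpha_-$ have $\alpha_-\ge\tau_{max}^{m-1}\ge|t_k|^\theta$. Since $|t_k|^\theta/a\to\infty$, they have $|s|\ge2a$.
- Those with $\alpha_+$ have $\alpha_+\ge|t_k|/\tau_{max}$. For even $k$ this gives $|s|\ge(2/\tau_{max}-1-o(1))a$. For odd $k$ the step points away from $s=0$, and $|s|\ge a_{j+1}+2ca^{2-\beta}$.

Hence $t_k$ is the first accepted trial. □

## 6 Conclusions

For the unmodified DF-SANE algorithm, every limit point satisfies (2) as soon as $F$ is continuously differentiable. When $J$ is locally Lipschitz, we proved the following.

1. A point that is not a solution is a limit point of some nonconvergent run, for some admissible parameters, exactly when it lies on a level arc.
2. A solution that satisfies (14) and (15), isolated or not, is the limit of every run that accumulates at it.
3. For almost every affine perturbation of $F$, every run converges or tends to infinity in norm.

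For $M\ge2$, the first statement fails if $J$ is only Hölder continuous.

The positive results hold for every admissible choice of $\sigma_k$, and hence for the safeguarded spectral choice. They do not assert that the limit solves (1). Theorems 4 and 5 use the freedom that the model algorithm leaves in $\sigma_k$, $\eta_k$ and the reduction factors, so a specific implementation may converge in more cases. Nonisolated solutions at which (14) or (15) fails are not covered.
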